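\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\prior{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\tPI{t_{\mathrm{PI}}}
\def\tsh{t_{\mathrm{sh}}}
\def\tth{t_{\mathrm{th}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Optimal Bayes Risk for Off-Policy Evaluation of Slates with Many Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider off-policy evaluation of slate policies when the logging policy factorizes over slots, and we ask how small the Bayes risk can be made. Control variates are known to improve on the pseudoinverse (PI) estimator, but with $K$ slots of size $d$ and $n$ samples their risk remains of order $Kd/n$. We show that this linear growth in $K$ can be avoided. If rewards are additive and the prior is symmetric in the sign of each slot effect, an explicit estimator that uses only the prior mean has Bayes risk $O(\sqrt{d\log (eK)/n})$. The result covers contexts, arbitrary factorized logging policies, arbitrary target policies, and interactions of any fixed order. The precise rate is the root of a scalar equation in the slot-level divergences. For uniform logging and a deterministic target we prove a matching lower bound over all estimators, for every sample size and every list of slot sizes. Without symmetry we still enlarge the known guaranteed improvement over PI, and we show that linear growth in $K$ is then unavoidable.
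\end{abstract}

\section{Introduction}

A page in a recommender system is usually a slate: it has many slots, each filled from its own set of actions, and it often receives a single reward. Off-policy evaluation (OPE) estimates the value of a new policy for filling the page from the logs of an old one. Ordinary importance weighting has variance exponential in the number $K$ of slots. For additive rewards, the pseudoinverse (PI) estimator of \citet{swaminathan2017} makes this dependence linear.

\citet{vlassis2021a} analyzed PI under Bayes risk. Given the prior mean reward $\bar P$, their estimator PI++ lowers $n$ times the Bayes risk of PI by
\begin{align}
\label{old}
\bar P^2K(M-H),
\end{align}
where $M$ and $H$ are the arithmetic and harmonic means of the slot-level $\chi^2$-divergences between the two policies. \citet{vlassis2021b} introduced a larger class of control variates and attained its best variance asymptotically, also with an unbiased estimator. One member of their class raises \eqref{old} to $\bar P^2KM$. In related work, \citet{su2020} shrink the PI weights, \citet{jeunen2026} compare additive control variates with self-normalization, and \citet{aouali2024} study Bayesian OPE with a fully specified structured prior. Control variates change the constant in the risk of PI, but its order remains $KM/n$.

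We improve the order. Suppose that the effect of each slot is a priori as likely to have one sign as the other, whatever the other effects are. The effects need not be sparse, and their sizes and shapes are unknown to the estimator. Theorem~\ref{thm:main} shows that the improvement \eqref{old} can then be raised to
\begin{align}
\label{new}
\bar PKM-O\Big(\sqrt{n\,\alpha_{\max}\log (eK)}\Big),
\end{align}
where $\alpha_{\max}$ is the larger of one and the largest divergence. Since $n$ times the risk of PI is at most $\bar PKM+1/4$, this removes almost all of that risk when there are many slots. The sample size needed for a given accuracy becomes logarithmic in $K$. If only the prior mean is assumed, we obtain the improvement $\bar P^2KM+\bar P(1-\bar P)(KM)^2/(n+KM)$.

For deterministic targets and uniform logging, we show that the risks of both estimators are of optimal order among all estimators, in the worst case over the respective priors. We also show that neither unbiased estimators nor estimators with fixed weights can achieve the logarithmic dependence. The results extend to interactions between slots. Biased estimators and richer reward models were both proposed as open directions by \citet{vlassis2021a}.

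Several of our tools are borrowed. Soft thresholding, three-point priors, and the shape of our rate for equal slot sizes come from Gaussian estimation over $\ell_1$ balls \citep{donoho1994}. Thresholding for linear functionals of sparse vectors is studied by \citet{collier2017} and, with unequal loadings, by \citet{xie2025}. Those two works bound the worst-case risk, where the biases of the coordinates add up. Our analysis rests on making these biases cancel under the prior. Other sources are credited where they are used.

\section{Notation and setup}

We follow the notation of \citet{vlassis2021a}. A slate $A=(A^1,\dots,A^K)$ has $d_k$ possible actions in slot $k$. The data are $n$ i.i.d.\ copies $(x_i,a_i,r_i)$ of $(X,A,R)$. The context $X$ has a fixed distribution, the slate is drawn from the logging policy $\mu(A|X)=\prod_k\mu_k(A^k|X)$, and $R$ is Bernoulli with rate $p(A,X)$. We estimate the value $v=\E_\pi[R]$ of a target policy $\pi$ that is absolutely continuous with respect to $\mu$. Unless stated otherwise, moments without a subscript are taken under $\mu$ with $p$ fixed. We fix $\bar P\in(0,1)$ and write
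\[
q=\min\{\bar P,1-\bar P\},\qquad \sigma^2=\bar P(1-\bar P)\in[q/2,\,q].
\]

We assume that the rewards have \emph{order $m$}, for some $1\le m\le K$. This means that $p(a,x)$ is a sum of bounded functions of $(a^S,x)$, where $a^S=(a^k)_{k\in S}$ and $|S|\le m$. The additive model is $m=1$ and the pairwise model is $m=2$.

For $S\subseteq[K]$ define the marginal importance weight and the corresponding Hoeffding component,
\[
Y_S=\frac{\pi(A^S|X)}{\prod_{k\in S}\mu_k(A^k|X)},\qquad
Z_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,Y_U,
\]
with $Y_\emptyset=Z_\emptyset=1$. Then $Y_S=\sum_{T\subseteq S}Z_T$. Since $\mu$ factorizes,
\begin{align}
\label{proj}
\E[Y_T\mid A^S,X]=Y_{T\cap S},\qquad
\E[Z_T\mid A^S,X]=Z_T\,\mathbf 1\{T\subseteq S\}.
\end{align}
The second identity follows from the first by pairing $U$ with $U\cup\{k\}$ for some $k\in T\setminus S$. In particular, the $Z_S$ are orthogonal.

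We assume that the divergences $\alpha_S=\E[Z_S^2]$ are finite and known for $|S|\le m$, and we put
\[
\cS=\{S:|S|\le m,\ \alpha_S>0\},\qquad
D=\sum_{S\in\cS\setminus\{\emptyset\}}\alpha_S,\qquad
\alpha_{\max}=\max_{S\in\cS}\alpha_S .
\]
Here $\alpha_\emptyset=1$, and $\alpha_k=\alpha_{\{k\}}$ is the $\chi^2$-divergence of slot $k$. For additive rewards, $D=KM$ and $|\cS|\le K+1$.

\section{A general family of estimators}

Let $G=\sum_{S\in\cS}Z_S$. By \eqref{proj}, $\E[G\mid A^S,X]=Y_S$ for $|S|\le m$. Hence
\[
\E[G]=1,\qquad \E[G^2]=1+D,\qquad \E[GR]=v .
\]
We write $\tPI=\frac1n\sum_iG_ir_i$. For $m=1$ this is the PI estimator, and for $m>1$ it is the usual extension of PI to interactions \citep[cf.][]{cortez2023}. Both PI and PI++ belong to the family
\begin{align}
\label{linear}
t=\frac1n\sum_{i=1}^n\big(r_i\,g(a_i,x_i)-f(a_i,x_i)\big),\qquad g,f\text{ fixed}.
\end{align}

We will need a different family. For $S\in\cS$ define
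\begin{align}
\label{theta}
W_S=(R-\bar P)Z_S,\qquad \theta_S=\E[W_S],\qquad\text{so that}\qquad v=\bar P+\sum_{S\in\cS}\theta_S .
\end{align}
We want to shrink the estimate of each $\theta_S$ nonlinearly. If we applied a nonlinear function to the sample mean of $W_S$, the bias would depend on the whole distribution of $W_S$, which is typically very skewed. We instead use statistics that are multilinear in the observations, so that the bias depends on $\theta_S$ alone.

Let $\xi$ be standard normal, let $\nu=n/2$, and let $s_S^2=4q\alpha_S/n$. Given measurable functions $\eta_S:\mathbb R\to\mathbb R$ of at most exponential growth, define the smooth functions $\psi_S(z)=\E[\eta_S(z+s_S\xi)]$ and the statistics
\[
\tau_j=\bar P+\sum_{S\in\cS}\ \sum_{l=0}^{j}\frac{\psi_S^{(l)}(0)}{\nu^l}
\sum_{1\le i_1<\dots<i_l\le j}W_{S,i_1}\cdots W_{S,i_l}.
\]
Here $W_{S,i}$ is the value of $W_S$ in observation $i$, and the innermost sum is $1$ when $l=0$. With $N\sim\mathrm{Poisson}(\nu)$, our estimator is the weighted average
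\begin{align}
\label{family}
t_\eta=\sum_{j=0}^n\Pr(N=j)\,\tau_j+\Pr(N>n)\,\bar P .
\end{align}
Poisson sample sizes and unbiased estimates of polynomials are standard devices in functional estimation \citep{jiao2015,wu2016}. The calculation below uses the correspondence between Poissonized symmetric statistics and Gaussian exponentials \citep{dynkin1983}.

\begin{lemma}
\label{lem:mse}
If $|p-\bar P|\le q$ everywhere, then
\begin{align}
\label{mse}
\E[(t_\eta-v)^2]\le
\Big(\sum_{S\in\cS}\big(\psi_S(\theta_S)-\theta_S\big)\Big)^2
+\sum_{S\in\cS}\Var\big(\eta_S(\theta_S+s_S\xi)\big)+\frac{2q^2}{n}.
\end{align}
\end{lemma}

\begin{proof}
Extend the data to an infinite i.i.d.\ sequence independent of $N$. The estimator $t_\eta$ is the average over $N$ of $\tau_N\mathbf 1\{N\le n\}+\bar P\,\mathbf 1\{N>n\}$. We have $|v-\bar P|\le q$, and Chebyshev's inequality gives $\Pr(N>n)\le2/n$. By Jensen's inequality,
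\[
\E[(t_\eta-v)^2]\le\E[(\tau_N-v)^2]+2q^2/n .
\]
Let $\Sigma=\mathrm{diag}(s_S^2)$ and $y\sim\mathcal N(\theta,\Sigma)$. It remains to show that
\begin{align}
\label{compare}
\E[(\tau_N-v)^2]\le\E\Big[\Big(\bar P+\sum_S\eta_S(y_S)-v\Big)^2\Big],
\end{align}
because the right side equals the first two terms of \eqref{mse}. Note that
\begin{align}
\label{second}
\E[(R-\bar P)^2\mid A,X]=\sigma^2+(1-2\bar P)\big(p(A,X)-\bar P\big),
\end{align}
which is at most $2q$. Orthogonality of the $Z_S$ therefore gives $Q:=\E[WW^\top]/\nu\preceq\Sigma$.

Suppose first that each $\eta_S$ is a finite linear combination of real exponentials. Gaussian smoothing maps $e^{cz-c^2s_S^2/2}$ to $e^{cz}$. Hence there are finitely many vectors $w\in\mathbb R^{\cS}$, with $w=0$ accounting for constants, and coefficients $c_w$ such that
\[
\bar P+\sum_S\eta_S(y_S)-v=\sum_wc_w\,e^{w^\top y-w^\top\Sigma w/2},\qquad
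\tau_N-v=\sum_wc_w\prod_{i\le N}\Big(1+\frac{w^\top W_i}{\nu}\Big).
\]
By the Gaussian and Poisson generating functions, the right side of \eqref{compare} minus the left side is
\[
\sum_{w,w'}c_wc_{w'}\,e^{(w+w')^\top\theta}\Big(e^{w^\top\Sigma w'}-e^{w^\top Qw'}\Big).
\]
The kernel in parentheses equals $e^{w^\top Qw'}\big(e^{w^\top(\Sigma-Q)w'}-1\big)$. It is positive semidefinite by the exponential series and the Schur product theorem. This proves \eqref{compare} in the present case.

In general, approximate each $\eta_S$ by such combinations in $L^2$ of the measure $\mathcal N(0,s_S^2)+\mathcal N(\theta_S,s_S^2)$. This is possible because a function orthogonal to all exponentials defines a signed measure with zero Laplace transform. The right side of \eqref{compare} converges along the approximation. So does each coefficient
\[
\psi_S^{(l)}(0)=s_S^{-l}\,\E[\eta_S(s_S\xi)\,\mathrm{He}_l(\xi)],
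\]
where $\mathrm{He}_l$ is the $l$-th Hermite polynomial. Thus $\tau_N$ converges almost surely, and Fatou's lemma gives \eqref{compare}.
\end{proof}

\section{Bayes risk}

Let $\prior$ be a prior on reward functions of order $m$. The Bayes risk of an estimator $t$ is $\rho(t)=\E_\prior\E[(t-v)^2]$, and we call $n\big(\rho(\tPI)-\rho(t)\big)$ its \emph{improvement} over PI. We say that $\prior$ \emph{has mean $\bar P$} if $\E_\prior[p(a,x)]=\bar P$ for all $(a,x)$. This is the assumption on the prior behind \eqref{old}.

We first see what linear shrinkage achieves under this assumption. Consider the following member of \eqref{linear}:
\[
\tsh=\bar P+\frac1{n+D}\sum_{i=1}^nG_i(r_i-\bar P).
\]

\begin{lemma}
\label{lem:pi}
If $\prior$ has mean $\bar P$, then $\Delta:=\E_\prior[(v-\bar P)^2]\le\sigma^2$, and
\[
n\rho(\tPI)=\bar PD+\sigma^2-\Delta,\qquad
n\rho(\tsh)\le\sigma^2\frac{nD}{n+D}+\sigma^2-\Delta .
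\]
\end{lemma}

\begin{proof}
The value $v$ lies in $[0,1]$ and has prior mean $\bar P$, so $\Delta\le\sigma^2$. Since $R^2=R$,
\[
n\rho(\tPI)=\E_\prior\big[\E[G^2R]-v^2\big]=\bar P(1+D)-\bar P^2-\Delta .
\]
With $c=n/(n+D)$, the bias--variance decomposition and \eqref{second} give
\[
n\rho(\tsh)=c^2\big(\sigma^2(1+D)-\Delta\big)+n(1-c)^2\Delta
\le\sigma^2\big(c^2D+n(1-c)^2\big)+\sigma^2-\Delta .
\]
Finally, $c^2D+n(1-c)^2=nD/(n+D)$.
\end{proof}

Taking $c=1$ in this calculation gives the control variate estimator mentioned in the introduction, whose improvement is $\bar P^2D$.

We call a prior \emph{symmetric} if it can be represented as
\begin{align}
\label{sym}
p(a,x)=\bar P+\sum_{|S|\le m}\epsilon_S\,\phi_S(a^S,x),
\end{align}
where the $\epsilon_S$ are independent uniform signs, independent of the tables $\phi_S$. The tables may have any joint distribution, and each table has only one sign. A symmetric prior has mean $\bar P$. One example is the additive prior with independent Gaussian entries in the simulations of \citet{vlassis2021a}, once the entries are truncated symmetrically to keep the rates in $[0,1]$.

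Every sign pattern in \eqref{sym} must give valid rates. Therefore, almost surely,
\begin{align}
\label{budget}
\sum_{|S|\le m}|\phi_S(a^S,x)|\le q\qquad\text{for all }(a,x).
\end{align}
Put $c_{S,T}=\E[Z_T\,\phi_S(A^S,X)]$. By \eqref{proj},
\begin{align}
\label{thetaeps}
\theta_T=\sum_{S\supseteq T,\ |S|\le m}\epsilon_S\,c_{S,T}.
\end{align}
These coefficients satisfy a bound that involves neither $K$ nor the policies.

\begin{lemma}
\label{lem:l1}
Under \eqref{budget}, $\sum_{|S|\le m}\sum_{T\subseteq S}|c_{S,T}|\le3^mq$. In particular, $\sum_T|\theta_T|\le3^mq$.
\end{lemma}

\begin{proof}
Let $I\subseteq[K]$ contain each slot independently with probability $1/3$. For $U\subseteq S$ we have $\Pr(I\cap S=U)=3^{-|S|}2^{|S\setminus U|}$. Using $|Z_T|\le\sum_{U\subseteq T}Y_U$ and then \eqref{proj},
\[
\sum_{T\subseteq S}|c_{S,T}|
\le\sum_{U\subseteq S}2^{|S\setminus U|}\,\E\big[Y_U|\phi_S|\big]
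=3^{|S|}\,\E_I\E\big[Y_{I\cap S}|\phi_S|\big]
=3^{|S|}\,\E_I\E\big[Y_I|\phi_S|\big].
\]
Now sum over $S$, and use \eqref{budget} and $\E[Y_I]=1$.
\end{proof}

\section{Thresholded estimators}

Let $u_S=\alpha_S/(nq)$, and let $\Lambda$ be the positive root of
\begin{align}
\label{Lambda}
\Lambda=\sum_{S\in\cS}u_S\,e^{-\Lambda^2/u_S}.
\end{align}
The root exists and is unique because the right side is positive, continuous and decreasing in $\Lambda\ge0$. We record two facts:
\begin{gather}
\Lambda\le1\quad\Longrightarrow\quad u_S\le2\Lambda\ \text{ for all }S\in\cS,\label{fact1}\\
\min\{\Lambda,1\}\le\sqrt{u\log(e|\cS|)},\qquad\text{where }u=\max_Su_S.\label{fact2}
\end{gather}
The first follows from $\Lambda\ge u_Se^{-\Lambda^2/u_S}\ge u_S-\Lambda^2$. For the second, either $\Lambda^2\le u\log|\cS|$, or $\Lambda\le|\cS|\,u\,e^{-\Lambda^2/u}\le u$. In the latter case $\min\{\Lambda,1\}\le\sqrt u$.

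We now define the thresholded estimator $\tth$. If $\Lambda>1$, let $\tth=\bar P$. Otherwise let $\tth$ be the estimator \eqref{family} in which every $\eta_S$ is the soft threshold
\[
\eta(z)=\mathrm{sign}(z)\,(|z|-\lambda)_+,\qquad\lambda=6q\Lambda .
\]
All slots share the same threshold, however different their divergences. The next two lemmas bound the variance and bias terms of \eqref{mse}.

\begin{lemma}
\label{lem:var}
For all $z\in\mathbb R$ and $s>0$, we have $\Var\big(\eta(z+s\xi)\big)\le s^2e^{-\lambda^2/(8s^2)}+\lambda|z|/4$.
\end{lemma}

\begin{proof}
The Gaussian Poincar\'e inequality $\Var(h(\xi))\le\E[h'(\xi)^2]$ bounds the variance by $s^2\,\Pr(|z+s\xi|>\lambda)$. If $|z|\le\lambda/2$, the claim follows from $\Pr(|\xi|>b)\le e^{-b^2/2}$. Otherwise it follows from
\[
s^2\big(1-e^{-\lambda^2/(8s^2)}\big)\le\lambda^2/8\le\lambda|z|/4. \qedhere
\]
\end{proof}

\begin{lemma}
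\label{lem:bias}
Fix tables satisfying \eqref{budget}, and let $B(\epsilon)=\sum_{T\in\cS}\big(\psi_T(\theta_T)-\theta_T\big)$. Then $\E_\epsilon[B^2]\le6^mq\lambda$.
\end{lemma}

\begin{proof}
The map $z\mapsto z-\eta(z)$ clips $z$ to $[-\lambda,\lambda]$. Hence $z\mapsto\psi_T(z)-z$ is odd, $1$-Lipschitz, and at most $\lambda$ in absolute value. By \eqref{thetaeps}, $B(-\epsilon)=-B(\epsilon)$, and so $\E_\epsilon[B]=0$.

Let $\partial_SB$ be half the change in $B$ when $\epsilon_S$ is flipped. The flip moves $\theta_T$ only if $T\subseteq S$, and then by $2|c_{S,T}|$. Therefore
\[
(\partial_SB)^2\le\Big(\sum_{T\subseteq S}\min\{\lambda,|c_{S,T}|\}\Big)^2
\le2^m\lambda\sum_{T\subseteq S}|c_{S,T}| .
\]
For independent uniform signs, the inequality of \citet{efron1981} reads $\Var_\epsilon(B)\le\sum_S\E_\epsilon[(\partial_SB)^2]$. Lemma~\ref{lem:l1} completes the proof.
\end{proof}

We can now state the main result. Recall that $D=KM$ for additive rewards.

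\begin{theorem}
\label{thm:main}
Let the logging policy factorize, let the rewards have order $m$, and let $n\ge1$.
\begin{enumerate}
\item[(i)] Under every prior with mean $\bar P$, the improvement of $\tsh$ over PI is at least
\[
\bar P^2D+\bar P(1-\bar P)\frac{D^2}{n+D}.
\]
\item[(ii)] Under every symmetric prior,
\begin{align}
\label{upper}
\rho(\tth)\le8\cdot6^m\,q^2\min\{\Lambda,1\}
\le8\cdot6^m\,q^{3/2}\sqrt{\frac{\alpha_{\max}\log(e|\cS|)}{n}} .
\end{align}
Consequently, the improvement of $\tth$ over PI is at least
\[
\bar PD-8\cdot6^m\,nq^2\min\{\Lambda,1\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pi}, the improvement of $\tsh$ is at least $\bar PD-\sigma^2nD/(n+D)$. This equals the expression in (i).

For (ii), condition on the tables. By \eqref{budget}, $|p-\bar P|\le q$. This settles the case $\Lambda>1$, and it allows us to apply Lemma~\ref{lem:mse} when $\Lambda\le1$. We bound the three terms of \eqref{mse} after averaging over the signs.

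By Lemma~\ref{lem:bias}, the first term contributes at most $6\cdot6^mq^2\Lambda$. For the second, $s_S^2=4q^2u_S$, so that $\lambda^2/(8s_S^2)\ge\Lambda^2/u_S$. Lemmas~\ref{lem:l1} and~\ref{lem:var} bound this term by
\[
4q^2\sum_Su_Se^{-\Lambda^2/u_S}+\frac{\lambda}{4}\,3^mq=\Big(4+\frac32\cdot3^m\Big)q^2\Lambda .
\]
The third term is at most $2q^2\Lambda$, since $2/n\le u_\emptyset\le2\Lambda$ by \eqref{fact1}. The first inequality in \eqref{upper} now follows from $\frac32\cdot3^m+6\le2\cdot6^m$, and the second follows from \eqref{fact2}. The last claim uses $n\rho(\tPI)\ge\bar PD$, which is contained in Lemma~\ref{lem:pi}.
\end{proof}

For additive rewards and $D>0$, part (i) strictly exceeds both \eqref{old} and $\bar P^2KM$, and part (ii) gives \eqref{new}. Both guarantees can be computed before seeing the data, so under a symmetric prior one can always use the estimator with the larger one. By Lemma~\ref{lem:pi}, no estimator can have an improvement above $\bar PD+\sigma^2$.

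The bound \eqref{upper} is logarithmic in the number of slots even though it uses only second moments of the importance weights. It holds for each fixed collection of tables, with the average taken over the signs alone.

The estimator is also explicit. We have $\psi_S(0)=0$ and $\psi_S'(0)=\Pr(s_S|\xi|>\lambda)$. The function $\psi_S''$ is the $\mathcal N(\lambda,s_S^2)$ density minus the $\mathcal N(-\lambda,s_S^2)$ density, so the other coefficients follow from the Hermite recursion. The usual recursion for elementary symmetric polynomials then gives $\tth$ in $O(|\cS|n^2)$ arithmetic operations.

\section{Lower bounds}

Throughout this section we assume that $\pi$ is deterministic, and that $\mu_k$ selects the target action of slot $k$ with a probability that is at most $1/2$ and does not depend on the context. We call this the \emph{standard case}. The probability in question is $1/(1+\alpha_k)$, and $Z_{\{k\}}$ equals $\alpha_k$ at the target action and $-1$ elsewhere. Thus
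\[
Z_S=\prod_{k\in S}Z_{\{k\}},\qquad\alpha_S=\prod_{k\in S}\alpha_k\ge1,\qquad|Z_S|\le\alpha_S .
\]
Uniform logging with arbitrary slot sizes $d_k\ge2$ is included, with $\alpha_k=d_k-1$.

\subsection{Arbitrary estimators}

We use the reward functions
\begin{align}
\label{sub}
p_\theta=\bar P+\sum_{S\in\cS}\theta_SZ_S/\alpha_S,\qquad\|\theta\|_1\le q/4 .
\end{align}
They have order $m$ and satisfy $|p_\theta-\bar P|\le q/4$. The notation agrees with \eqref{theta}, so $v=\bar P+\sum_S\theta_S$.

A single slate-level reward couples all coordinates of $\theta$ in the posterior. The next lemma decouples the likelihood. Its proof adapts the tensorization argument for ``less noisy'' channels \citep{polyanskiy2017,makur2018}.

\begin{lemma}
\label{lem:gauss}
Under any prior on the family \eqref{sub}, the Bayes risk of every estimator is at least the smallest Bayes risk for estimating $v$ from observations $y_S\sim\mathcal N\big(\theta_S,\,q\alpha_S/(5n)\big)$, $S\in\cS$, that are independent given $\theta$.
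\end{lemma}

\begin{proof}
In this proof, moments include the randomness of $\theta$. We first compare single observations, under an arbitrary distribution of $\theta$ on the ball $\|\theta\|_1\le q/4$. Put $b_S=\Cov(v,\theta_S)$ and $J=\sum_Sb_S^2/\alpha_S$.

For a slate observation, let $\tilde p=\E[R\mid A,X]$. Then $\tilde p(1-\tilde p)\ge\sigma^2-q/4\ge q/4$. Since $(A,X)$ is independent of $\theta$ and $R$ is binary,
\[
\Var\big(\E[v\mid X,A,R]\big)
=\E\bigg[\frac{\big(\sum_Sb_SZ_S/\alpha_S\big)^2}{\tilde p(1-\tilde p)}\bigg]\le\frac{4J}{q}.
\]
For a Gaussian observation $y'\sim\mathcal N(\theta,\mathrm{diag}(q\alpha_S/5))$, let $L=\sum_Sb_Sy'_S/\alpha_S$. Then $\Cov(v,L)=J$. Cauchy--Schwarz and $\alpha_S\ge1$ give $(\sum_Sb_S\theta_S/\alpha_S)^2\le Jq^2/16$, so
\[
\Var(L)\le J(q/5+q^2/16)\le Jq/4 .
\]
If $J>0$, it follows that $\Var(\E[v\mid y'])\ge\Cov(v,L)^2/\Var(L)\ge4J/q$. The resulting bound is trivial if $J=0$. Thus one Gaussian observation reduces the expected posterior variance of $v$ at least as much as one slate observation.

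Now replace the $n$ slate observations by conditionally independent copies of $y'$, one at a time. At each step, apply the comparison to the posterior of $\theta$ given the other $n-1$ observations, which is supported on the same ball. The expected posterior variance of $v$ never increases. At the end, the average of the $n$ Gaussian vectors is sufficient and has the stated distribution.
\end{proof}

\begin{theorem}
\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. In the standard case, for all $n$, $K$, $m$, $\bar P$ and $(\alpha_k)$, there is a symmetric prior under which every estimator $t$ satisfies
\[
\rho(t)\ge c_0\,q^2\min\{\Lambda,1\}.
\]
\end{theorem}

\begin{proof}
We work in the Gaussian model of Lemma~\ref{lem:gauss}, whose noise variances are $\omega_S^2=q^2u_S/5$. Moments again include the prior. In this model $n$ may be any positive real number, and increasing it cannot raise the smallest Bayes risk. If $\Lambda>1$, we increase $n$ until $\Lambda=1$. So we may assume $\Lambda\le1$.

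\emph{A product prior.} Let $\gamma=10^{-4}$ and $\ell_S=\max\{\Lambda^2,u_S\}$. By \eqref{fact1}, $\Lambda^2\le\ell_S\le2\Lambda$. Define
\[
h_S=\gamma q\sqrt{\ell_S},\qquad\beta_S=\frac{u_S}{4\ell_S}\,e^{-\Lambda^2/u_S}.
\]
Let the $\theta_S$ be independent, equal to $\pm h_S$ with probability $\beta_S/2$ each, and equal to zero otherwise. Write $\Theta=\sum_S\theta_S$. By \eqref{Lambda},
\[
V:=\E[\Theta^2]=\sum_S\beta_Sh_S^2=\gamma^2q^2\Lambda/4 .
\]
Since $h_S\ge\gamma q\Lambda$ and $h_S^2\le8V$,
\begin{align}
\label{moments}
\E\|\theta\|_1\le\frac{V}{\gamma q\Lambda}=\frac{\gamma q}{4},\qquad
\E[\Theta^4]\le3V^2+\sum_S\beta_Sh_S^4\le11V^2 .
\end{align}

\emph{Its Bayes risk.} Let $f_0$ and $f_\pm$ be the normal densities with variance $\omega_S^2$ and means $0$ and $\pm h_S$. The marginal density of $y_S$ is at least $(1-\beta_S)f_0$, so
\[
\E\big[\E[\theta_S\mid y_S]^2\big]
\le\frac{\beta_S^2h_S^2}{4(1-\beta_S)}\int\frac{(f_+-f_-)^2}{f_0}
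=\frac{\beta_S^2h_S^2}{1-\beta_S}\,\sinh\frac{h_S^2}{\omega_S^2}.
\]
We have $h_S^2/\omega_S^2\le\max\{1,\Lambda^2/u_S\}$, so the hyperbolic sine is at most $1.2\,e^{\Lambda^2/u_S}$. Also $\beta_S\le e^{-\Lambda^2/u_S}/4$. The last display is therefore at most $0.4\,\beta_Sh_S^2$. The posterior is a product measure, so every estimator of $\Theta$ has mean squared error at least $0.6\,V$.

\emph{Restriction to valid rates.} Let $\mathcal E=\{\|\theta\|_1\le q/4\}$. By \eqref{moments} and Markov's inequality, $\Pr(\mathcal E^c)\le\gamma$. Let $\prior$ be the product prior conditioned on $\mathcal E$. The event $\mathcal E$ does not involve the signs, so $\prior$ is a symmetric prior on \eqref{sub}, with tables $|\theta_S|Z_S/\alpha_S$.

Let $\hat\Theta(y)$ have Bayes risk $\rho_0$ under $\prior$. Write $[\,\cdot\,]$ for clipping to $[-b,b]$ with $b=5\sqrt V$, and $\|\cdot\|$ for the $L^2$ norm under the product prior. Splitting $[\Theta]-[\hat\Theta]$ over $\mathcal E$ and $\mathcal E^c$ gives
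\[
\sqrt{0.6\,V}\le\big\|\Theta-[\hat\Theta]\big\|
\le\big\|\Theta-[\Theta]\big\|+\sqrt{\rho_0}+2b\sqrt\gamma .
\]
Since $|\Theta-[\Theta]|\le\Theta^2/(4b)$, the first term on the right is at most $\sqrt{11V}/20$ by \eqref{moments}. The last term equals $\sqrt V/10$. Hence $\rho_0\ge V/4$, and Lemma~\ref{lem:gauss} proves the theorem with $c_0=\gamma^2/16$.
\end{proof}

In the standard case, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the best Bayes risk that can be guaranteed over symmetric priors is $q^2\min\{\Lambda,1\}$, up to a factor depending only on $m$. The lower bound applies even to estimators that know the whole prior.

\subsection{Earlier estimators and the role of symmetry}

The next result shows that the rate \eqref{upper} requires a biased estimator outside \eqref{linear}, and that it cannot be obtained from the prior mean alone.

\begin{proposition}
\label{prop}
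The following hold in the standard case.
\begin{enumerate}
\item[(a)] Every estimator in \eqref{linear} has Bayes risk at least $\frac14\min\{q^2,\sigma^2(1+D)/n\}$ under some symmetric prior.
\item[(b)] Every estimator that is unbiased for all rewards of order $m$ has Bayes risk at least $\sigma^2(1+D)/n$ under some symmetric prior.
\item[(c)] There is a prior with mean $\bar P$ under which every estimator has Bayes risk at least $\frac{q}{64}\min\{1,(1+D)/n\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The point mass at $p\equiv\bar P$ is symmetric, and we may assume that the risk under it is finite. This risk is at least $\sigma^2\E[g^2]/n$. Put $w_S=\E[gZ_S]/\alpha_S$. If every $w_S\ge1/2$, Bessel's inequality gives $\E[g^2]\ge(1+D)/4$. Otherwise take $S$ with $w_S<1/2$, and use the symmetric prior $p=\bar P\pm qZ_S/\alpha_S$. The two biases differ by $2q(1-w_S)\ge q$, so the risk is at least $q^2/4$.

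(b) In the model $p=\bar P+hG$ with $h$ near zero, $v=\bar P+h(1+D)$. The Fisher information at $h=0$ is $n(1+D)/\sigma^2$. The Cram\'er--Rao inequality gives the claim at $p\equiv\bar P$.

(c) Let $h^2=\min\{1,(1+D)/n\}/64$ and $p_\pm=\frac12\pm hG/(1+D)$. Since $|G|\le1+D$, these rates lie in $[1/4,3/4]$, and their values are $\frac12\pm h$. We bound the Kullback--Leibler divergence of one observation by its $\chi^2$-divergence. The divergence between the two sample distributions is then at most
\[
n\cdot\frac{16}{3}\cdot\frac{4h^2}{1+D}\le\frac13 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. If $f_\pm$ are their densities, the smallest Bayes risk under the uniform prior on $p_\pm$ is
\[
2h^2\int\frac{f_+f_-}{f_++f_-}\ge h^2\int\min\{f_+,f_-\}\ge\frac{h^2}{2}.
\]
Give this prior weight $2q$. Put the remaining weight on $p\equiv0$ if $\bar P\le1/2$, and on $p\equiv1$ otherwise. The mixture has mean $\bar P$, and every estimator has risk at least $qh^2$ under it.
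\end{proof}

Part (a) covers PI, PI++, and clipped, shrunk or doubly robust variants with fixed weights and a fixed reward model. Part (b) covers the cross-fitted estimator of \citet{vlassis2021b}. Lemma~\ref{lem:pi} gives $\rho(\tsh)\le2q\min\{1,(1+D)/n\}$. Hence, by (c), $\tsh$ is optimal up to a universal constant when only the prior mean is assumed.

\subsection{Number of slots}

To compare the rates, take additive rewards, a deterministic target, and uniform logging with $d\ge2$ actions per slot. Let $u=(d-1)/(nq)$ and $z=\Lambda/\sqrt u$. Equation \eqref{Lambda} gives $K\sqrt u\le ze^{z^2}\le(K+1)\sqrt u$, so that
\[
\Lambda\asymp
\begin{cases}
Ku,&K\sqrt u\le1,\\[2pt]
\sqrt{u\log(eK\sqrt u)},&K\sqrt u>1.
\end{cases}
\]
For the estimators in Proposition~\ref{prop}(a,b), the corresponding quantity is at least of order $Ku$ throughout. The two expressions separate once $nq$ is small compared with $K^2d$.

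In particular, to guarantee Bayes risk $\varepsilon q^2$ with $\varepsilon<1/4$, those estimators need $\Omega\big(Kd/(q\varepsilon)\big)$ samples. For $\tth$, $O\big(d\log(eK)/(q\varepsilon^2)\big)$ samples suffice. For interactions of a fixed order $m$, the two sample sizes are $\Omega\big(K^md^m/(q\varepsilon)\big)$ and $O\big(d^m\log(eK)/(q\varepsilon^2)\big)$.

\section{Conclusions}

Under symmetric priors, thresholding the components of PI makes the sample size needed for slate OPE logarithmic in the number of slots. In the standard case, the optimal Bayes risk is determined by the slot-level divergences through \eqref{Lambda}, and neither fixed weights nor unbiased estimators can attain it in general. When only the prior mean is assumed, linear shrinkage improves on the earlier guarantees and is optimal in order.

The results have limits. We assume that the reward model has the stated order, whereas the variance comparison \eqref{old} needs no such assumption. The constants are not optimized, and the gain in order concerns slates with many slots. For fixed $K$ and $n\to\infty$, our rate has the same order as that of PI. We have not run experiments or studied the numerical stability of \eqref{family}. Sharp constants, lower bounds for stochastic target policies, and misspecified reward models remain open.

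\end{document}
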